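\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\retr}{Retr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

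\title{On the Limits of Riemannian Bregman Gradient Methods\\ with the Logarithmic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Li, Jiang, Ma and Zhang proved an $\mathcal O(\epsilon^{-2})$ iteration bound for two Riemannian Bregman gradient methods. Their hypotheses exclude the logarithmic barrier, which is the reference function of their low-rank Poisson example. We show that the bound does not extend to this reference function, whichever smooth retraction of the fixed-rank manifold is used. On one explicit $3\times3$ Poisson problem, the retraction-based method with backtracking converges to a nonstationary rank-two matrix from an open set of starting points near the boundary. The projection-based method does so for all stepsizes in $(0,1]$. Other stepsizes do not restore a polynomial bound for the retraction-based method. For $m_1\times m_2$ matrices of rank $2\le r<\min\{m_1,m_2\}$, every smooth retraction and every $\mu<1/2$, we construct a fixed relatively smooth objective and a starting point for which all stepsize sequences need $\exp(\epsilon^{-\mu})$ iterations as $\epsilon\to0$. When stationarity is measured in the local norm of the barrier, the worst case from a suitable fixed starting point is $\exp(\Theta(1/\epsilon))$, over objectives with bounded scaled gradient, bounded gap and sublevel set inside a fixed compact set. Finally, for analytic retractions on compact analytic manifolds transversal to the orthant, we prove a dichotomy for descent stepsizes in the local norm. The complexity is $\mathcal O(\epsilon^{-2})$ if the retraction preserves the facets of the orthant, and is $\exp(\Theta(1/\epsilon))$ from some starting point otherwise.
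\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq.main}
\min_x\ f(x)\qquad \text{s.t.}\quad x\in\M_+\triangleq\M\cap\R^n_{++},
\end{equation}
where $\M$ is a smooth embedded submanifold of $\R^n$ and $\R^n_{++}$ is the open positive orthant. The objective is continuously differentiable on $\R^n_{++}$, and $f^*=\inf_{\M_+}f$ is finite. We assume that $f$ is smooth relative to the logarithmic barrier, in the sense of \citet{bbt} and \citet{lfn}.

\begin{definition}[Smoothness relative to the barrier]
Let $h(x)=-\sum_i\log x_i$ and $D_h(y,x)=h(y)-h(x)-\inner{\nabla h(x)}{y-x}$. We call $f$ $L$-smooth relative to $h$ if
\[
f(y)\le f(x)+\inner{\nabla f(x)}{y-x}+L\,D_h(y,x)\qquad\text{for all }x,y\in\R^n_{++}.
\]
\end{definition}

\citet{he} proposed the retraction-based Riemannian Bregman gradient method
\begin{equation}\label{eq.method}
x_{t+1}=\retr\big(x_t,\alpha_tv_{\gamma_t}(x_t)\big),\qquad
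v_\gamma(x)=\argmin_{v\in\T_x\M}\ \inner{\nabla f(x)}{v}+\gamma D_h(x+v,x),
\end{equation}
with $\gamma_t\ge L$ and $\alpha_t\in(0,1]$, together with a projection-based variant. Their Theorems 3.1 and 4.1 show that both methods produce a direction of norm at most $\epsilon$ within $\mathcal O(\epsilon^{-2})$ iterations. These theorems assume a strongly convex reference function defined on all of $\R^n$, a complete manifold and a compact sublevel set. They therefore do not cover iterates that approach the boundary of the orthant.

When $\M$ is affine, the boundary does no harm to the $\mathcal O(\epsilon^{-2})$ bound. We ask whether this remains true on a curved manifold. It does not, for the following reason. Near the facet $x_1=0$, the barrier makes the first coordinate of the direction $\mathcal O(x_1)$. The retraction then adds a second-order term which need not shrink with $x_1$. If this term points out of the orthant, only steps of length $\mathcal O(\sqrt{x_1})$ are feasible. On fixed-rank manifolds, every smooth retraction turns out to have this defect somewhere.

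Throughout, a retraction means a retraction of $\M$, so it is smooth across the boundary of the orthant. The truncated singular value decomposition is an example. Our lower bounds do not cover maps that are defined only on $\M_+$ and become singular at its boundary.

\subsection{Motivating examples}
\paragraph{Low-rank Poisson matrix completion.}
Given counts $Y_{ij}$ for $(i,j)\in\Omega$, the maximum likelihood problem of \citet{cao} has the objective
\begin{equation}\label{eq.poisson}
f(X)=\sum_{(i,j)\in\Omega}\big(X_{ij}-Y_{ij}\log X_{ij}\big).
\end{equation}
\citet[Section 1.1]{he} pose it over matrices of rank $r$ with positive observed entries, and use the barrier as reference function. One may take $L=\max Y_{ij}$. If a count is zero, the objective does not keep the corresponding entry away from zero, and sublevel sets can reach the boundary. We will only need the case in which all entries are observed.

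\paragraph{The positive part of a sphere.}
\citet[Proposition 3.2]{he} reduce the subproblem in \eqref{eq.method} on the unit sphere to a scalar equation. We will see that an $\mathcal O(\epsilon^{-2})$ bound does hold there with a small constant stepsize. It is destroyed by an arbitrarily small translation of the sphere.

\subsection{Related works}
\paragraph{Barrier geometry.}
Bregman gradient methods for nonconvex objectives were analyzed by \citet{bstv}. Under linear constraints, \citet{hly} obtained $\mathcal O(\epsilon^{-2})$ bounds for a first-order interior method without assuming differentiability on the boundary. \citet{dmt} give guarantees for mirror descent with logarithmic barriers when the solution is on the boundary. On manifolds, \citet{jst} study mirror descent and \citet{lai} study primal-dual interior point methods. We know of no earlier lower bound or counterexample for \eqref{eq.method} with a barrier.

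\paragraph{Convergence to nonstationary points.}
Jamming, in which the steps collapse at a constraint, is a classical defect of feasible direction methods \citep{wolfe}. It is also well known that a direction tangent to a curved boundary may be infeasible. Feasible methods tilt or bend the direction for this reason \citep{hersk,panier}. The closest precedent for our Poisson example is that of \citet{wb}, in which interior methods that linearize equality constraints stall at the boundary. Their iterates violate the equality constraints, while ours satisfy them exactly.

\citet{cls} show that mirror descent can stay near a spurious boundary point for any prescribed finite time. In their examples the Bregman residual is small, so the usual residual bounds remain valid. In ours it stays bounded away from zero. \citet{lkb} exhibit convergence to nonstationary low-rank matrices, caused by a drop of rank in the limit. Our limits are smooth points of the fixed-rank manifold.

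\subsection{Main contributions}
In Section \ref{sec.poisson} we give a $3\times3$ count matrix for which both methods of \citet{he} fail on \eqref{eq.poisson} with $r=2$. For every retraction, the backtracking method converges to a nonstationary point from an open set of starting points (Theorem \ref{thm.poisson}). The projection-based method fails on an open set whatever its stepsizes in $(0,1]$ are (Theorem \ref{thm.projection}). These sets lie near the boundary and depend on the method. The theorems of \citet{he} are not contradicted, since their hypotheses exclude the example.

In Section \ref{sec.lower} the parameters $\alpha_t$ and $\gamma_t$ may be chosen with full knowledge of $f$. We show that every retraction of a fixed-rank manifold with $2\le r<\min\{m_1,m_2\}$ drifts out of the orthant somewhere (Proposition \ref{prop.rank}). For any retraction with outward drift and any $\mu<1/2$, one fixed problem needs $\exp(\epsilon^{-\mu})$ iterations in the stationarity measure of \citet{he} (Theorem \ref{thm.fixed}). In the local norm, objectives that depend on $\epsilon$ force $\exp(c/\epsilon)$ iterations from a fixed starting point (Theorem \ref{thm.worst}). The objectives in this section are relatively smooth, but they are not Poisson likelihoods.

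In Section \ref{sec.upper} we match the last bound by an explicit stepsize rule, under Assumption \ref{ass} (Theorem \ref{thm.upper}). We then show that, in the compact, analytic and transversal case, preservation of the facets decides between $\mathcal O(\epsilon^{-2})$ and $\exp(\Theta(1/\epsilon))$ for descent stepsizes (Theorem \ref{thm.dichotomy}).

\section{Preliminaries}
We write $\odot$ for the entrywise product, $e_1$ for the first unit vector and $x_{t,1}$ for the first coordinate of the iterate $x_t$. Matrices are treated as vectors whose first coordinate is the $(1,1)$ entry. The Euclidean norm is $\|\cdot\|$, and the local norm at $x\in\R^n_{++}$ is $\|v\|_x=(\sum_iv_i^2/x_i^2)^{1/2}$. The scaled gradient is $g(x)=x\odot\nabla f(x)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\epsilon$, $t$ or the stepsizes.

\begin{definition}[Retraction]
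A retraction is a $C^\infty$ map from an open neighborhood of the zero section of $\T\M$ to $\M$ such that $\retr(x,0)=x$ and the differential of $\retr(x,\cdot)$ at $0$ is the identity. Its $i$th coordinate is denoted by $\retr_i$.
\end{definition}

By Taylor's theorem, uniformly for $x$ in a compact subset of $\M$ and small $v\in\T_x\M$,
\begin{equation}\label{eq.retr}
\retr(x,v)=x+v+\mathcal O(\|v\|^2).
\end{equation}

\begin{definition}[Run]
A run is a sequence in $\M_+$ that satisfies \eqref{eq.method} for some $\alpha_t\in(0,1]$ and $\gamma_t\ge L$. It is a descent run if $f(x_{t+1})\le f(x_t)$ for all $t$.
\end{definition}

We measure stationarity by $v(x)\triangleq v_L(x)$. \citet{he} use $\|v(x)\|$. We also use $\|v(x)\|_x$, which is the stronger measure on bounded sets because $\|v\|\le\|x\|_\infty\|v\|_x$.

\begin{definition}[Facet point]
A point $\bar x\in\M$ is a facet point if one coordinate $\bar x_i$ is zero, all other coordinates are positive, and some $v\in\T_{\bar x}\M$ has $v_i\ne0$.
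\end{definition}

Unless stated otherwise, we number the coordinates so that $i=1$. Near a facet point, $\F=\{x\in\M:x_1=0\}$ is a smooth hypersurface of $\M$, with $\T_x\F=\{v\in\T_x\M:v_1=0\}$.

The subproblem in \eqref{eq.method} extends smoothly to a facet after rescaling. Define
\[
S_x=\{u\in\R^n:x\odot u\in\T_x\M\},\qquad
U(x,q)=\argmin_{u\in S_x}\ \sum_i\big(u_i-\log(1+u_i)\big)-\inner qu .
\]
If all $q_i<1$, the objective is strictly convex and has compact sublevel sets in $(-1,\infty)^n$, so $U(x,q)$ is well defined. The substitution $v=x\odot u$ gives
\begin{equation}\label{eq.scaled}
v_\gamma(x)=x\odot U\big(x,-g(x)/\gamma\big)\qquad\text{for }x\in\M_+.
\end{equation}

\begin{lemma}\label{lem.U}
Let $\bar x$ be a facet point. For $x\in\M$ near $\bar x$ and $q\in(-\infty,1)^n$, the map $U$ is smooth, $U(x,0)=0$, and $\mathrm D_qU(x,0)$ is the orthogonal projection onto $S_x$. If $x_1=0$, then
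\[
U(x,q)=\frac{q_1}{1-q_1}\,e_1+U(x,q-q_1e_1),
\]
and the last vector has first coordinate zero.
\end{lemma}
\begin{proof}
Let $J(x)$ be the Jacobian of a local defining map of $\M$, so that $S_x=\ker(J(x)\Diag(x))$. A linear dependence among the rows of $J(\bar x)\Diag(\bar x)$ would make $e_1$ a normal vector at $\bar x$, which is excluded. Hence $S_x$ has a basis that depends smoothly on $x$ near $\bar x$. In this basis the objective has a positive definite Hessian, and the implicit function theorem shows that $U$ is smooth. The Hessian in $u$ at $u=0$ is the identity, which gives the differential. If $x_1=0$, then $e_1\in S_x$, and the minimization over $u_1$ separates from the rest.
\end{proof}

Sections \ref{sec.lower} and \ref{sec.upper} use the following class of problems. Its sublevel sets may touch the boundary of the orthant.

\begin{assumption}\label{ass}
The function $f$ is $L$-smooth relative to $h$, and $f(x_0)-f^*\le\Delta$. The set $\{x\in\M_+:f(x)\le f(x_0)\}$ lies in a compact set $\K\subseteq\M$, and $\|g(x)\|\le L/2$ on it.
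\end{assumption}

\section{Failure on Low-Rank Poisson Matrix Completion}\label{sec.poisson}
Let $\M$ be the manifold of $3\times3$ matrices of rank two. Let $f$ be given by \eqref{eq.poisson}, with all entries observed and
\begin{equation}\label{eq.Y}
Y=\begin{pmatrix}0&1&0\\3&4&2\\2&2&4\end{pmatrix},\qquad L=4.
\end{equation}
Fix any $\gamma\ge4$ and set $\gamma_t=\gamma$. Constants in this section may depend on $\gamma$.

We will use the Schur complement identity. An $(r+1)\times(r+1)$ matrix
\begin{equation}\label{eq.schur}
X=\begin{pmatrix}X_{11}&a^\top\\ b&B\end{pmatrix}\text{ with $B$ invertible has rank $r$ if and only if }X_{11}=a^\top B^{-1}b .
\end{equation}
When $a$ and $b$ are small, errors in the blocks $a,b,B$ have little effect on $X_{11}$. This is why a retraction has almost no control over that entry.

For $s\in(0,1/2)$ and $\delta>0$, put $s'=(2-s)/(1-2s)$ and let $\bar X=\bar X(s,\delta)$ have the blocks
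\[
\bar X_{11}=0,\qquad a=\delta\binom1s,\qquad b=\delta\binom1{s'},\qquad B=\begin{pmatrix}4&2\\2&4\end{pmatrix}.
\]
We have $6a^\top B^{-1}b=\delta^2(2-s-s'+2ss')=0$, so $\bar X\in\M$. It is a facet point, because moving $a$ along $B^{-1}b$ changes $X_{11}$ to first order. As $\delta\to0$, it tends to a matrix that still has rank two. The constant in \eqref{eq.retr} is therefore uniform for small $\delta$ and for $s$ in a compact subinterval of $(0,1/2)$.

Here $g(X)=X-Y$. Without the tangent constraint, the scaled subproblem at $\bar X$ has the solution
\[
\bar U_{ij}=\frac{Y_{ij}-\bar X_{ij}}{\gamma-Y_{ij}+\bar X_{ij}} .
\]
Put $\bar V=\bar X\odot\bar U$. Its corner and its lower right block are zero, and its other blocks $v_a,v_b$ are $\mathcal O(\delta)$. Define $\Lambda_1(s,\delta)$ and $\Lambda_2(s,\delta)$ by
\begin{equation}\label{eq.Lambda}
(a+\alpha v_a)^\top B^{-1}(b+\alpha v_b)=\frac{\delta^2}{6}\big(\alpha\Lambda_1+\alpha^2\Lambda_2\big).
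\end{equation}

\begin{lemma}\label{lem.sign}
There are an interval $[s_-,s_+]\subset(0,1/2)$ and $c>0$ such that, for all small $\delta$,
\[
\Lambda_1(s_-,\delta)>0,\qquad\Lambda_1(s_+,\delta)\le-c,\qquad\Lambda_2(s,\delta)\le-c\quad\text{for all }s\in[s_-,s_+].
\]
\end{lemma}
\begin{proof}
Both functions extend continuously to $\delta=0$. There the off-diagonal blocks of $\bar U$ are $(\nu_0,0)$ and $(\nu_1,\nu_2)$, where
\[
\nu_0=\frac1{\gamma-1},\qquad \nu_1=\frac3{\gamma-3},\qquad \nu_2=\frac2{\gamma-2}.
\]
Note that $\nu_1>\nu_2>2\nu_0$. Using $2-s-s'+2ss'=0$, we obtain
\[
\Lambda_1(s,0)=(\nu_1-\nu_2)(2-s)-\nu_0(s'-2),\qquad\Lambda_2(s,0)=\nu_0(2\nu_1-s'\nu_2).
\]
As $s$ goes from $0$ to $1/2$, the number $s'$ increases from $2$ to $\infty$. So $\Lambda_1(\cdot,0)$ decreases strictly from a positive value to $-\infty$, and it has a unique zero $s_*$. Eliminating $s'$ at this zero gives
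\[
\Lambda_2(s_*,0)=(\nu_1-\nu_2)\big(2\nu_0-(2-s_*)\nu_2\big)<0 .
\]
A short interval around $s_*$ has the required properties, by continuity.
\end{proof}

Since $Y_{11}=0$, the function $f$ extends smoothly to a neighborhood of $\bar X$. For $s\in[s_-,s_+]$ we have $f(\bar X)=6\log(1/\delta)+\mathcal O(1)$. Hence, for small $\delta$ and all $X$ near $\bar X$,
\begin{equation}\label{eq.bad}
f(X)\ge f^*+1,\qquad
\frac{\mathrm d}{\mathrm d\theta}f\big(\Diag(1+\theta,1,1)X\big)\Big|_{\theta=0}=\sum_j(X_{1j}-Y_{1j})\le-\frac12 .
\end{equation}
Scaling a row preserves the rank and the sign of every entry. A nonnegative matrix that satisfies \eqref{eq.bad} is therefore not stationary, even on the face of the orthant that contains it.

The line search of \citet[Algorithm 1]{he} has parameters $\rho\in(0,1)$ and $\lambda>0$. With $V_t=v_\gamma(X_t)$, it takes the first $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that
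\begin{equation}\label{eq.armijo}
f(\retr(X_t,\alpha V_t))\le f(X_t)-\tfrac14\gamma\lambda\alpha\|V_t\|^2 .
\end{equation}
Trial points outside $\M_+$ are rejected, since $h$ is undefined there.

\begin{theorem}\label{thm.poisson}
Consider the data \eqref{eq.Y}. For every retraction of $\M$ and all $\gamma\ge4$, $\rho\in(0,1)$ and $\lambda>0$, there are a facet point $\bar X$, a neighborhood $\mathcal W$ of $\bar X$ and $c>0$ such that the following holds for every $X_0\in\mathcal W\cap\M_+$.
\begin{enumerate}
\item[(a)] With the line search \eqref{eq.armijo}, the iterates converge at a geometric rate to a rank-two matrix that satisfies \eqref{eq.bad}. For all $t$,
\begin{equation}\label{eq.large}
\|V_t\|\ge c\qquad\text{and}\qquad\|V_t\|_{X_t}\ge1/\gamma .
\end{equation}
\item[(b)] Every run with $\gamma_t=\gamma$ satisfies \eqref{eq.large} for all $t<c/(X_0)_{11}$.
\end{enumerate}
\end{theorem}
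\begin{proof}
For small $\delta$, Lemma \ref{lem.sign} provides $s\in[s_-,s_+]$ with $\Lambda_1(s,\delta)=0$. By \eqref{eq.schur} and \eqref{eq.Lambda}, $\bar V$ is then tangent to $\M$ at $\bar X$. So the unconstrained solution $\bar U$ equals $U(\bar X,(Y-\bar X)/\gamma)$. By Lemma \ref{lem.U} and \eqref{eq.scaled}, the direction $V(X)=v_\gamma(X)$ extends smoothly to a neighborhood of $\bar X$ in $\M$, with $V(\bar X)=\bar V$.

By \eqref{eq.retr}, the blocks of $\retr(\bar X,\alpha\bar V)$ differ from $a+\alpha v_a$, $b+\alpha v_b$ and $B$ by $\mathcal O(\alpha^2\delta^2)$. The two vectors are $\mathcal O(\delta)$, so \eqref{eq.schur} gives
\begin{equation}\label{eq.corner}
\retr(\bar X,\alpha\bar V)_{11}=\tfrac16\alpha^2\delta^2\Lambda_2+\mathcal O(\alpha^2\delta^3)\le-c\alpha^2\delta^2\qquad(0\le\alpha\le1)
\end{equation}
for small $\delta$. Also, $\inner{\nabla f(\bar X)}{\bar V}=\inner{\bar X-Y}{\bar U}$ tends to a negative limit as $\delta\to0$, while $\|\bar V\|\to0$. We now fix $\delta$ so small that \eqref{eq.bad} and \eqref{eq.corner} hold, $\|\bar U\|>1/\gamma$, and
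\begin{equation}\label{eq.strict}
\inner{\nabla f(\bar X)}{\bar V}<-\tfrac14\gamma\lambda\|\bar V\|^2 .
\end{equation}

For $X$ near $\bar X$, write $\xi=X_{11}$ and $X^+=\retr(X,\alpha V(X))$. Taylor's formula gives
\[
X^+_{11}=\xi+\alpha V(X)_{11}-\alpha^2H(X,\alpha),
\]
where $H$ is continuous. By \eqref{eq.corner}, $H(\bar X,\cdot)$ is positive on $[0,1]$. Moreover $|V(X)_{11}|\le|\xi|/2$ near $\bar X$, because $\bar U_{11}=0$. Hence there are a neighborhood $\mathcal W'$ of $\bar X$ and constants $0<H_1\le H_2$ such that, for $X\in\mathcal W'\cap\M_+$ and $\alpha\in(0,1]$,
\begin{equation}\label{eq.two}
\xi/2-H_2\alpha^2\le X^+_{11}\le(1+\alpha)\xi-H_1\alpha^2,\qquad\|X^+-X\|\le C\alpha .
\end{equation}
Shrink $\mathcal W'$ so that it has compact closure in $\M$, and so that \eqref{eq.bad} and \eqref{eq.large} hold on it. By \eqref{eq.strict}, we may also assume that there is $\bar\alpha\in(0,1]$ with the following property: a stepsize $\alpha\le\bar\alpha$ is accepted exactly when $X^+_{11}>0$. In particular, the line search terminates.

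(a) By \eqref{eq.two}, the accepted stepsize satisfies $\alpha\le\sqrt{2\xi/H_1}$. For small $\xi$ this is at most $\rho\bar\alpha$. The previous trial $\alpha/\rho$ was then rejected because its corner was not positive, so $H_2\alpha^2/\rho^2\ge\xi/2$. It follows that
\[
X^+_{11}\le\Big(1+\sqrt{2\xi/H_1}-\frac{H_1\rho^2}{2H_2}\Big)\xi\le\Big(1-\frac{H_1\rho^2}{4H_2}\Big)\xi,
\qquad\|X^+-X\|\le C\sqrt\xi
\]
for small $\xi$. While the iterates remain in $\mathcal W'$, their corners decrease geometrically and their total path length is at most $C\sqrt{(X_0)_{11}}$. If $\mathcal W$ is small enough, induction shows that they never leave $\mathcal W'$ and that they converge in it.

(b) By \eqref{eq.two}, there is $\theta\in(0,1]$ such that a run from $\mathcal W$ stays in $\mathcal W'$ as long as its stepsizes sum to at most $\theta$. Let $T$ be the first index with $\sum_{t<T}\alpha_t>\theta$. If there is none, we are done. Otherwise this sum is at most $2$, and iterating \eqref{eq.two} gives
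\[
0<(X_T)_{11}\le \mathrm e^2(X_0)_{11}-H_1\sum_{t<T}\alpha_t^2\le \mathrm e^2(X_0)_{11}-H_1\theta^2/T .
\]
Thus $T\ge c/(X_0)_{11}$.
\end{proof}

The objective is bounded on $\mathcal W$, while $(X_0)_{11}$ can be arbitrarily small there. So, for fixed $\gamma$, part (b) rules out any iteration bound for this problem in terms of $f(X_0)-f^*$ and $\epsilon$ alone.

We turn to the projection-based method of \citet[Algorithm 2]{he}. It computes
\begin{equation}\label{eq.proj}
\begin{aligned}
V_t&=\argmin_{V\in\R^{3\times3}}\ \inner{\grad f(X_t)}V+\gamma D_h(X_t+V,X_t),\\
X_{t+1}&=\Proj_\M\big(X_t+\alpha_t(V_t+Z_t)\big).
\end{aligned}
\end{equation}
Here $\grad f$ is the Riemannian gradient, and $Z_t$ is any normal vector with $\|Z_t\|\le\tau_0\|V_t\|$. We use the fact that the projection $\Proj_\M$ is well defined and smooth near each $X\in\M$, with differential $\Proj_{\T_X\M}$ at $X$ \citep{am}.

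\begin{theorem}\label{thm.projection}
Consider the data \eqref{eq.Y}. For all $\gamma\ge4$ and $\tau_0\ge0$, there are $c>0$ and a nonempty open set of starting points in $\M_+$ with the following property. Every sequence \eqref{eq.proj} in $\M_+$ with $\alpha_t\in(0,1]$ converges to a rank-two matrix that satisfies \eqref{eq.bad}, and $\|V_t\|\ge c$ for all $t$.
\end{theorem}
\begin{proof}
Take $\bar X=\bar X(s_+,\delta)$. The normal space at $\bar X$ is spanned by
\[
N=\binom1{-B^{-1}a}\binom1{-B^{-1}b}^{\!\top}.
\]
Its corner is $1$, its off-diagonal blocks are $\mathcal O(\delta)$, and its lower right block is $\mathcal O(\delta^2)$. The corresponding parts of $\nabla f(\bar X)$ are $1$, $\mathcal O(1/\delta)$ and $0$. Thus $\inner{\nabla f(\bar X)}N=\mathcal O(1)$, and
\[
G\triangleq\bar X\odot\grad f(\bar X)=\bar X-Y+\mathcal O(\delta^2).
\]
The solution of the subproblem has the entries $-X_{ij}G_{ij}/(\gamma+G_{ij})$, with $G$ evaluated at $X$. For small $\delta$ the denominators are positive at $\bar X$, so this formula is smooth near $\bar X$. Its value $V$ at $\bar X$ satisfies $V_{11}=0$ and $V=\bar V+\mathcal O(\delta^2)$. Hence $\inner VN=\mathcal O(\delta^2)$, and the tangential part of $V$ is also $\bar V+\mathcal O(\delta^2)$.

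For every admissible $Z$ and every $\alpha\in(0,1]$, we obtain
\[
X^+=\Proj_\M(\bar X+\alpha(V+Z))=\bar X+\alpha\bar V+\mathcal O(\alpha\delta^2).
\]
By \eqref{eq.schur}, \eqref{eq.Lambda} and Lemma \ref{lem.sign},
\[
X^+_{11}=\tfrac16\delta^2(\alpha\Lambda_1+\alpha^2\Lambda_2)+\mathcal O(\alpha\delta^3)\le-c\alpha\delta^2 .
\]
Fix a small $\delta$. The quotient $(X^+_{11}-X_{11})/\alpha$ is continuous in $(X,Z,\alpha)$, up to $\alpha=0$. By compactness, $X^+_{11}\le X_{11}-c\alpha$ and $\|X^+-X\|\le C\alpha$ hold for all $X$ in a neighborhood of $\bar X$ and all admissible $Z$ and $\alpha$.

The corners of the iterates are positive. So the path length inside this neighborhood is at most $C(X_0)_{11}$. A sequence that starts close enough to $\bar X$ therefore converges without leaving the neighborhood. Since $V\ne0$ at $\bar X$, the directions are bounded away from zero.
\end{proof}

\section{Lower Bounds for Arbitrary Stepsizes}\label{sec.lower}
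Theorem \ref{thm.poisson} leaves open whether more cautious stepsizes give a polynomial rate, with a constant that depends on the starting point. We now show that relative smoothness does not imply such a rate. In this section $\M$ is a general submanifold.

\begin{definition}[Drift]\label{def.drift}
A retraction drifts outward at a facet point $\bar x$ if there are a nonzero $w\in\T_{\bar x}\F$, an integer $k\ge2$ and constants $c,s_0>0$ such that
\[
\retr_1(x,sw')\le-cs^k
\]
for all $(x,w')\in\T\F$ near $(\bar x,w)$ and all $s\in[0,s_0]$. It drifts inward if the same holds with $\retr_1(x,sw')\ge cs^k$.
\end{definition}

\begin{proposition}\label{prop.rank}
Let $\M$ be the manifold of $m_1\times m_2$ matrices of rank $r$, where $2\le r<\min\{m_1,m_2\}$. Every retraction of $\M$ drifts outward at some facet point, with $k=2$.
\end{proposition}
\begin{proof}
We describe $(r+1)\times(r+1)$ matrices, and extend them to size $m_1\times m_2$ by repeating the last row and the last column. This preserves the rank. The identity \eqref{eq.schur} is applied to the leading submatrix.

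Let $B=I_r+\mathbf1\mathbf1^\top$, $a=(\frac52,\frac12,1,\dots,1)^\top$ and $b=(\frac34,\frac94,1,\dots,1)^\top$. Then $B^{-1}a=(\frac32,-\frac12,0,\dots,0)^\top$, so $a^\top B^{-1}b=0$. Let $X_\delta$ have corner zero and blocks $\delta a,\delta b,B$. It has rank $r$ for all $\delta\in[0,1]$, and it is a facet point for $\delta>0$.

Choose $v_a,v_b$ with $v_a^\top B^{-1}b=1$ and $a^\top B^{-1}v_b=-1$. By adding a multiple of $a$ to $v_a$, we can also arrange that $v_a^\top B^{-1}v_b=-1$. Then
\[
(\delta a+sv_a)^\top B^{-1}(\delta b+sv_b)=-s^2 .
\]
So the matrix $W$ with corner zero and blocks $v_a,v_b,0$ lies in $\T_{X_\delta}\F$. By \eqref{eq.retr} and \eqref{eq.schur},
\[
\retr(X_\delta,sW)_{11}=-s^2+\mathcal O\big(s^2(\delta+s)\big),
\]
uniformly in $\delta\in[0,1]$. For a small fixed $\delta$, the second derivative at $s=0$ is negative. It remains negative at nearby points of $\T\F$, where the value and the first derivative are zero. Taylor's theorem completes the proof.
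\end{proof}

Suppose from now on that the retraction drifts at $\bar x$ along $w$. Put
\[
\bar u=(0,w_2/\bar x_2,\dots,w_n/\bar x_n)\in S_{\bar x},\qquad\ell(x)=\sum_{i\ge2}\bar u_i\log(x_i/\bar x_i),
\]
and rescale $w$ so that $\|\bar u\|=1$. Note that $x\odot\nabla\ell(x)=\bar u$. Our objectives will satisfy $-g(x)/\gamma=\tau\bar u-\sigma e_1$ near $\bar x$. Thus $\sigma$ pushes toward the facet and $\tau$ pushes along it.

\begin{lemma}\label{lem.step}
There are a ball $\B$ centered at $\bar x$ and constants $q_0,c,C>0$ with the following property. Let $x\in\M_+\cap\B$, $\sigma,\tau\in[0,q_0]$ and $\alpha\in(0,1]$. Put $v=x\odot U(x,\tau\bar u-\sigma e_1)$ and $x^+=\retr(x,\alpha v)$. Then
\begin{gather}
\|v\|_x\ge c(\sigma+\tau),\qquad\|v\|\ge c\tau,\qquad\|x^+-x\|\le C\alpha(\tau+\sigma x_1),\label{eq.s1}\\
|\ell(x^+)-\ell(x)-\alpha\tau|\le\tfrac12\alpha\tau+C\alpha\sigma x_1,\label{eq.s2}\\
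x_1^+=x_1(1-\alpha\sigma+E)+d,\qquad|E|\le\tfrac14\alpha(\sigma+\tau).\label{eq.s3}
\end{gather}
Here $d=0$ if $\tau=0$. Moreover $d\le-c(\alpha\tau)^k$ for outward drift, and $d\ge c(\alpha\tau)^k$ for inward drift.
\end{lemma}
\begin{proof}
We shrink $\B$ and $q_0\le1$ as needed. Choose $x^\circ\in\F$ with $\|x-x^\circ\|=\mathcal O(x_1)$. Put $q=\tau\bar u-\sigma e_1$ and $u=U(x,q)$. Since $U(\cdot,0)=0$, the derivative of $U$ in $x$ is $\mathcal O(\|q\|)$. Lemma \ref{lem.U} then gives
\begin{equation}\label{eq.u}
u=-\frac\sigma{1+\sigma}e_1+\tau u'+\mathcal O\big(x_1(\sigma+\tau)\big),
\end{equation}
where $u'=U(x^\circ,\tau\bar u)/\tau$, understood as a limit when $\tau=0$. We have $u'_1=0$, and $u'$ is as close to $\bar u$ as we wish. This proves the first bound in \eqref{eq.s1}, and it shows that $|u_1+\sigma|\le(\sigma+\tau)/8$.

Put $w'=x^\circ\odot u'\in\T_{x^\circ}\F$, which is close to $w$. By \eqref{eq.u},
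\[
v=\tau w'+\mathcal O\big(x_1(\sigma+\tau)\big).
\]
Together with \eqref{eq.retr}, this gives the third bound in \eqref{eq.s1}. From $v_1=x_1u_1$ we get $x_1\sigma\le2|v_1|+x_1\tau$. Hence $\tau\le C\|v\|+Cx_1\tau$, which gives the second bound. Next,
\[
\ell(x^+)-\ell(x)=\alpha\inner{\bar u}u+\mathcal O(\alpha^2\|v\|^2),
\]
so \eqref{eq.s2} follows from \eqref{eq.u}.

Finally, let $\Xi(x,q,\alpha)=\retr_1(x,\alpha v)-x_1-\alpha v_1$, with $v=x\odot U(x,q)$. In local coordinates on $\T\M$, this remainder is a quadratic form in $\alpha v$ with smooth coefficients. Both $v$ and its derivative in $x$ are $\mathcal O(\|q\|)$. Therefore
\[
\Xi(x,q,\alpha)=\Xi(x^\circ,q,\alpha)+\mathcal O\big(x_1\alpha^2(\sigma+\tau)^2\big).
\]
Set $d=\Xi(x^\circ,q,\alpha)=\retr_1(x^\circ,\alpha\tau w')$. Then \eqref{eq.s3} follows from the bound on $u_1$, and the bounds on $d$ follow from Definition \ref{def.drift}.
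\end{proof}

Both constructions below are localized in the same way. Shrink $\B$ so that, on the closed ball $2\B$ of twice the radius, $|x_1|\le1/\mathrm e$, the other coordinates are positive and $|\ell|\le1/4$. We may also assume that $\K=\M\cap2\B$ is compact. Let $\beta$ be a smooth function that equals $1$ on $\B$ and has support in the interior of $2\B$. We take
\[
f=\kappa\beta\varphi,\qquad\text{where }\varphi(x_0)<0 .
\]
In each case $\varphi$, $x\odot\nabla\varphi$ and $\Diag(x)\nabla^2\varphi\Diag(x)$ will be bounded on $2\B\cap\R^n_{++}$, uniformly in $x_0$ and in the parameters $\theta$ and $a$ below. A small constant $\kappa\in(0,1]$ then ensures
\[
-\nabla^2h\preceq\nabla^2f\preceq\nabla^2h,\qquad\|g\|\le\min\{1/2,q_0\},\qquad|f|\le1/2
\]
on $\R^n_{++}$. Since $f(x_0)<0$, the sublevel set lies in $\K$. Thus Assumption \ref{ass} holds with $L=\Delta=1$.

\begin{theorem}\label{thm.fixed}
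Suppose that the retraction drifts outward at some facet point, and let $0<\mu<1/2$. There are $f\in C^\infty(\R^n_{++})$ and $x_0\in\M_+$ satisfying Assumption \ref{ass} with $L=\Delta=1$, and there is $\epsilon_0>0$, such that every run from $x_0$ satisfies
\[
\|v(x_t)\|>\epsilon\qquad\text{for all }0<\epsilon\le\epsilon_0\text{ and all }t\le\exp(\epsilon^{-\mu}).
\]
\end{theorem}
\begin{proof}
Choose an integer $p\ge2$ such that $\nu=(p-1)/(2+1/p)$ exceeds $\mu p$. Let $\theta>0$ be small, and take $x_0\in\M_+$ with $\|x_0-\bar x\|\le\theta^2$. The constants below do not depend on $\theta$. Put
\[
\zeta=\log(1/x_1),\qquad y=\theta+\ell(x_0)-\ell(x),\qquad\varphi=\zeta^{-1/p}+\frac{y^{p+1}}{p+1}-3 .
\]
On $2\B\cap\R^n_{++}$ we have $\zeta\ge1$ and $|y|\le1$, so $\varphi$ has the required bounds. At an iterate in $\B$ with $y_t>0$, Lemma \ref{lem.step} applies with
\begin{equation}\label{eq.st}
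\sigma_t=\frac{\kappa}{p\gamma_t}\,\zeta_t^{-1-1/p},\qquad\tau_t=\frac\kappa{\gamma_t}\,y_t^p .
\end{equation}
In particular, \eqref{eq.s3} gives
\begin{equation}\label{eq.rec}
0<x_{t+1,1}\le x_{t,1}\big(1-\tfrac34\alpha_t\sigma_t+\tfrac14\alpha_t\tau_t\big)-c(\alpha_t\tau_t)^k .
\end{equation}
We divide the run into phases, in each of which $y$ is roughly halved.

\emph{Step 1: control of one phase.} Let $0<\eta\le\theta$. Suppose that at some index $t_0$,
\begin{equation}\label{eq.start}
x_{t_0}\in\tfrac12\B,\qquad\tfrac34\eta\le y_{t_0}\le\eta,\qquad x_{t_0,1}\le\eta^2 .
\end{equation}
Let $t_1\le\infty$ be the first later index with $y_{t_1}\le\eta/2$, and put $A_t=\sum_{t_0\le s<t}\alpha_s\tau_s$. We claim that, for $t_0\le t\le t_1$,
\begin{equation}\label{eq.phase}
A_t\le2\eta,\qquad x_{t,1}\le2x_{t_0,1},\qquad\tfrac38\eta\le y_t\le2\eta,\qquad\|x_t-x_{t_0}\|\le C\eta .
\end{equation}
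Assume this up to an index $t<t_1$. For small $\theta$ these iterates lie in $\B$. We have $\alpha_t\tau_t\le(2\eta)^p\le4\eta^2$, so $A_{t+1}\le3\eta$. Multiplying the inequalities \eqref{eq.rec} gives $x_{t+1,1}\le\mathrm e^{\eta}x_{t_0,1}\le2x_{t_0,1}$. Summing them gives
\[
\sum_{t_0\le s\le t}\alpha_s\sigma_sx_{s,1}\le\tfrac43\big(1+\tfrac32\eta\big)x_{t_0,1}\le2\eta^2 .
\]
Now \eqref{eq.s1} gives the last bound in \eqref{eq.phase} at $t+1$. From \eqref{eq.s2} we get $y_{t+1}\ge y_t-C\eta^2\ge3\eta/8$ and
\begin{equation}\label{eq.A}
\tfrac12A_{t+1}-C\eta^2\le y_{t_0}-y_{t+1}\le\tfrac32A_{t+1}+C\eta^2 .
\end{equation}
These imply $y_{t+1}\le2\eta$ and $A_{t+1}\le\frac54\eta+C\eta^2\le2\eta$. The claim follows.

\emph{Step 2: the length of a phase.} If $t_1<\infty$, then $y_{t_0}-y_{t_1}\ge\eta/4$, and \eqref{eq.A} gives $A_{t_1}\ge\eta/8$. By \eqref{eq.rec} and \eqref{eq.phase}, each step satisfies $(\alpha_t\tau_t)^k\le Cx_{t_0,1}$. Hence
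\begin{equation}\label{eq.length}
t_1-t_0\ge c\,\eta\,x_{t_0,1}^{-1/k}.
\end{equation}

\emph{Step 3: a phase ends very close to the facet.} Let $t_1<\infty$. Taking logarithms in \eqref{eq.rec} gives
\[
\zeta_{t+1}\ge\zeta_t+\tfrac34\alpha_t\sigma_t-\tfrac14\alpha_t\tau_t .
\]
So $\zeta_t\le\zeta_{t_1}+\eta/2\le2\zeta_{t_1}$ throughout the phase. Summing, and using $\zeta_{t_0}\ge\eta/2$ and \eqref{eq.st}, we obtain
\[
\zeta_{t_1}\ge\frac34\sum_{t_0\le t<t_1}\alpha_t\sigma_t\ge\frac3{4p}\,(2\zeta_{t_1})^{-1-1/p}(2\eta)^{-p}A_{t_1}.
\]
Thus $\zeta_{t_1}^{2+1/p}\ge c\eta^{1-p}$, that is,
\begin{equation}\label{eq.close}
x_{t_1,1}\le\exp(-c\eta^{-\nu}).
\end{equation}
For small $\theta$ this is at most $(\eta/2)^2$.

\emph{Step 4: conclusion.} Condition \eqref{eq.start} holds at $t_0=0$ with $\eta=\theta$. By \eqref{eq.phase} and \eqref{eq.close}, it holds again at the end of each phase with $\eta$ halved. Indeed, the total displacement over all phases is $\mathcal O(\theta)$, so the iterates stay in $\frac12\B$.

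Put $\eta_j=2^{-j}\theta$. By \eqref{eq.length} and \eqref{eq.close}, phase $j\ge1$ cannot end before iteration $c\eta_j\exp(c\eta_j^{-\nu})$. Until it ends we have $y_t\ge3\eta_j/8$. Applying \eqref{eq.s1} with $\gamma=1$ then gives $\|v(x_t)\|\ge c'\eta_j^p$ for a constant $c'>0$.

Given a small $\epsilon$, take the largest $j$ with $c'\eta_j^p>\epsilon$. Then $\eta_j=\Theta(\epsilon^{1/p})$. Since $\nu/p>\mu$, we have $c\eta_j\exp(c\eta_j^{-\nu})\ge\exp(\epsilon^{-\mu})$ for all small $\epsilon$.
\end{proof}

In the local norm, the exponent can be raised to $1$ by letting $f$ depend on $\epsilon$. The next objective first leads the iterates exponentially close to the facet, and only then pushes them along it.

\begin{theorem}\label{thm.worst}
Suppose that the retraction drifts, inward or outward, at some facet point. There are $x_0\in\M_+$, a compact set $\K\subseteq\M$ and $c>0$ with the following property. For every small $\epsilon>0$, some $f\in C^\infty(\R^n_{++})$ satisfies Assumption \ref{ass} with $L=\Delta=1$, and every descent run from $x_0$ satisfies
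\[
\|v(x_t)\|_{x_t}>\epsilon\qquad\text{for all }t\le\exp(c/\epsilon).
\]
If the drift is outward, this holds for every run.
\end{theorem}
\begin{proof}
Fix a smooth function $\chi$ with $0\le\chi'\le1$ that equals $z$ on $[0,3]$ and is constant on each side of $[-1,4]$. Fix a smooth function $\psi$ with $0\le\psi'\le2$ that equals $0$ for $z\le1$ and $1$ for $z\ge2$. Take $x_0\in\M_+$ close to $\bar x$. For $a\in(0,1]$, put
\[
z=a\log(x_{0,1}/x_1),\qquad\varphi=-1-\chi(z)-\psi(z)\ell(x).
\]
Since $x_1\partial_1z=-a$ and $x_1^2\partial_1^2z=a$, the required bounds on $\varphi$ are uniform. In $\B$, Lemma \ref{lem.step} applies with
\[
\sigma=\frac{\kappa a}\gamma\big(\chi'(z)+\psi'(z)\ell(x)\big)\ge0,\qquad\tau=\frac\kappa\gamma\psi(z).
\]
We have $\gamma\sigma\ge\kappa a/2$ for $0\le z\le3$, and $\gamma\tau=\kappa$ for $z\ge2$. By \eqref{eq.s1},
\begin{equation}\label{eq.res}
\|v(x)\|_x\ge c'a\qquad\text{for all }x\in\M_+\cap\B\text{ with }z\ge0,
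\end{equation}
for a constant $c'>0$. We take $\kappa$ so small that a step from $\frac12\B$ ends in $\B$, and we set $a=2\epsilon/c'$.

Let $t_1\le\infty$ be the first index with $z_{t_1}>1$. Before that index $\tau_t=0$, so \eqref{eq.s3} gives $x_{t+1,1}\le x_{t,1}(1-\frac34\alpha_t\sigma_t)$. Hence $z_t\ge0$ and $\sum_{t<t_1}\alpha_t\sigma_tx_{t,1}\le\frac43x_{0,1}$. By \eqref{eq.s1} and induction, all iterates up to $t_1$ lie within $Cx_{0,1}$ of $x_0$. They lie in $\frac14\B$ if $x_0$ is close enough to $\bar x$, and this choice does not depend on $a$. If $t_1=\infty$, we are done by \eqref{eq.res}.

Otherwise put $\omega=\exp(-1/(2ka))$. We show by induction that, for a small constant $c''$ and all $t$ with $0\le t-t_1\le c''/\omega$,
\begin{equation}\label{eq.trap}
x_t\in\tfrac12\B,\qquad z_t\ge\tfrac12,\qquad\sum_{t_1\le s<t}\alpha_s\tau_s\le1 .
\end{equation}
Assume \eqref{eq.trap} up to $t$. Then $x_{t+1}\in\B$. We first check that $z_{t+1}\ge1/2$.
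\begin{itemize}
\item For a descent run, $f(x_{t+1})\le f(x_{t_1})$ and $|\psi\ell|\le1/4$ give $\chi(z_{t+1})\ge\chi(z_{t_1})-1/2\ge1/2$.
\item For outward drift, \eqref{eq.s3} gives $z_{t+1}\ge z_{t_1}-\frac a4\sum_{t_1\le s\le t}\alpha_s\tau_s\ge1/2$.
\end{itemize}
So $x_{t,1}$ and $x_{t+1,1}$ are both at most $\exp(-1/(2a))=\omega^k$. By \eqref{eq.s3}, $c(\alpha_t\tau_t)^k\le|d|\le3\omega^k$. Thus $\alpha_t\tau_t\le C\omega$, and \eqref{eq.s1} gives $\|x_{t+1}-x_t\|\le C\omega$. Summing these two bounds over at most $c''/\omega$ steps proves \eqref{eq.trap} at $t+1$.

By \eqref{eq.res}, the residual exceeds $\epsilon$ for all $t\le c''\exp(1/(2ka))$. For small $\epsilon$ this is at least $\exp(c/\epsilon)$.
\end{proof}

\section{A Matching Upper Bound and a Dichotomy}\label{sec.upper}
The upper bounds depend on the retraction error in the local norm. Let $K(x)\ge1$ be such that
\begin{equation}\label{eq.K}
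\|\retr(x,v)-x-v\|_x\le K(x)\|v\|_x^2\qquad\text{for all }x\in\K\cap\M_+,\ v\in\T_x\M,\ \|v\|_x\le1/K(x).
\end{equation}
Put $m(x)=\min\{1,x_1,\dots,x_n\}$. We have $m(x)\|v\|_x\le\|v\|\le\|x\|_\infty\|v\|_x$. So \eqref{eq.retr} shows that \eqref{eq.K} always holds with $K(x)=C_0/m(x)$, where $C_0\ge1$ depends only on the retraction and on $\K$.

\begin{theorem}\label{thm.upper}
Suppose that Assumption \ref{ass} and \eqref{eq.K} hold. The choices $\gamma_t=L$ and $\alpha_t=1/(16K(x_t))$ define a descent run. The first index $T$ with $\|v(x_T)\|_{x_T}\le\epsilon$ satisfies
\[
T\le\frac{64C_0\Delta}{L\,m(x_0)\,\epsilon^2}\exp\Big(\frac{8\Delta}{L\epsilon}\Big)\quad\text{if }K(x)=\frac{C_0}{m(x)},
\qquad
T\le\frac{64K\Delta}{L\epsilon^2}\quad\text{if $K$ is constant}.
\]
\end{theorem}
\begin{proof}
Let $x$ lie in the sublevel set, and write $v(x)=x\odot u$. Testing the optimality condition of the scaled subproblem with $u$ gives
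\[
-\inner{g(x)}u=L\sum_i\frac{u_i^2}{1+u_i}\ge\frac{L\|u\|^2}{1+\|u\|}.
\]
Since $\|g(x)\|\le L/2$, we get $\|u\|\le1$, and then $\inner{g(x)}u\le-L\|u\|^2/2$.

Write the next point as $x^+=x+x\odot d$. By \eqref{eq.K}, $\|d-\alpha u\|\le\alpha\|u\|^2/16$. Hence $\|d\|\le\frac{17}{16}\alpha\|u\|\le\frac18$, and $x^+\in\M_+$. Relative smoothness and the inequality $d_i-\log(1+d_i)\le d_i^2$ give
\[
f(x^+)-f(x)\le\inner{g(x)}d+L\|d\|^2\le L\alpha\|u\|^2\Big(-\frac12+\frac1{32}+\frac{17^2}{16^3}\Big)\le-\frac L4\alpha\|u\|^2 .
\]
So the run is a descent run, and $\sum_t\alpha_t\|u_t\|^2\le4\Delta/L$. This proves the bound for constant $K$.

For $t<T$ we have $\|u_t\|>\epsilon$, so $\sum_{t<T}\alpha_t\|u_t\|\le4\Delta/(L\epsilon)$. Each step changes the logarithm of each coordinate by at most $2\alpha_t\|u_t\|$. Therefore $m(x_t)\ge m(x_0)\exp(-8\Delta/(L\epsilon))$ for $t<T$. Substituting $\alpha_t=m(x_t)/(16C_0)$ into $\epsilon^2\sum_{t<T}\alpha_t\le4\Delta/L$ proves the other bound.
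\end{proof}

Fix $x_0$ and $\K$. Let $N(\epsilon)$ be the least number such that every $f$ satisfying Assumption \ref{ass} with $L=\Delta=1$ has a run that reaches $\|v(x_t)\|_{x_t}\le\epsilon$ within $N(\epsilon)$ iterations. Define $N_{\rm desc}(\epsilon)$ in the same way with descent runs. Proposition \ref{prop.rank} and Theorems \ref{thm.worst} and \ref{thm.upper} give the following result.

\begin{corollary}
Let $\M$ be the manifold of $m_1\times m_2$ matrices of rank $r$, where $2\le r<\min\{m_1,m_2\}$. For every retraction of $\M$, there are $x_0$ and $\K$ such that $N(\epsilon)$ and $N_{\rm desc}(\epsilon)$ are both $\exp(\Theta(1/\epsilon))$ as $\epsilon\to0$.
\end{corollary}

We call $\M$ \emph{transversal to the orthant} if, at each nonnegative $x\in\M$, the functionals $v\mapsto v_i$ with $x_i=0$ are linearly independent on $\T_x\M$. A retraction \emph{preserves the facets} if, at each facet point $x$ with $x_i=0$, we have $\retr_i(x,v)=0$ for all small $v\in\T_x\M$ with $v_i=0$.

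\begin{theorem}\label{thm.dichotomy}
Let $\M$ be a compact real-analytic submanifold that is transversal to the orthant. Let the retraction be real-analytic, and take $\K=\M$.
\begin{enumerate}
\item[(a)] If the retraction preserves the facets, then $N_{\rm desc}(\epsilon)=\mathcal O(\epsilon^{-2})$, uniformly in $x_0\in\M_+$. A constant stepsize attains this bound.
\item[(b)] Otherwise, $N_{\rm desc}(\epsilon)=\exp(\Theta(1/\epsilon))$ for some $x_0\in\M_+$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $R_i(x,v)=\retr_i(x,v)-x_i-v_i$, and let $\bar x\in\M$ be nonnegative. We claim that $|R_i(x,v)|\le Cx_i\|v\|_x^2$ for $x\in\M_+$ near $\bar x$ and small $v$. If $\bar x_i>0$, this follows from \eqref{eq.retr}.

Suppose that $\bar x_i=0$. By transversality there is an analytic chart of $\M$ at $\bar x$ that includes all coordinates vanishing at $\bar x$. In the induced chart of $\T\M$, both $x_i$ and $v_i$ are coordinates. Consider the slice $\{x_i=v_i=0\}$ of a small box around $(\bar x,0)$. The facet points form a nonempty open subset of its base. Over each of them, $R_i$ vanishes for small $v$ in the slice. By analyticity, first in $v$ and then in $x$, it vanishes on the whole slice.

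The derivatives of $R_i$ in $v$ and in $x$ are $\mathcal O(\|v\|)$ and $\mathcal O(\|v\|^2)$, respectively. Moving $v_i$ and then $x_i$ to zero gives
\[
|R_i(x,v)|\le C\big(|v_i|\,\|v\|+x_i\|v\|^2\big)\le Cx_i\|v\|_x^2 .
\]
This proves the claim. The nonnegative part of $\M$ is compact, so \eqref{eq.K} holds with a constant $K$. Now apply Theorem \ref{thm.upper}.

(b) Suppose that preservation fails for the first coordinate. At each facet point $x$ with $x_1=0$, expand $\retr_1(x,\cdot)$ on $\T_x\F$ in a Taylor series at $0$. By analyticity, some term is nonzero at some point. Let $k$ be the least degree for which this happens, and let $P_x$ be the term of degree $k$. Then $k\ge2$, and $P_{\bar x}(w)\ne0$ for some facet point $\bar x$ and some $w\in\T_{\bar x}\F$.

By the minimality of $k$,
\[
\retr_1(x,sw')=s^kP_x(w')+\mathcal O(s^{k+1})
\]
uniformly for $(x,w')\in\T\F$ near $(\bar x,w)$. So the retraction drifts inward or outward at $\bar x$. Theorems \ref{thm.worst} and \ref{thm.upper} complete the proof.
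\end{proof}

\begin{remark}
Let $n\ge3$ and $0\le\eta<1$. Let $\M$ be the unit sphere centered at $-\eta e_1$, with the projection as retraction. For $\eta=0$, the map $(x+v)/\|x+v\|$ preserves the facets, so Theorem \ref{thm.dichotomy}(a) applies. For $\eta>0$ and $x_1=v_1=0$, we have
\[
\retr_1(x,v)=\eta\big((1+\|v\|^2)^{-1/2}-1\big).
\]
The drift is then outward, and Theorems \ref{thm.fixed} and \ref{thm.worst} apply to every run, however small $\eta$ is.
\end{remark}

\section{Conclusions}
With the logarithmic barrier, the complexity of the retraction-based Bregman gradient method depends on how the retraction treats the facets of the orthant. The $\mathcal O(\epsilon^{-2})$ bound survives on the centered sphere. On manifolds of rank $2\le r<\min\{m_1,m_2\}$, no smooth retraction and no choice of stepsizes gives a polynomial bound for all relatively smooth objectives. Both methods of \citet{he} can fail already on a $3\times3$ Poisson problem.

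Some questions remain open. Our bounds match in the local norm, up to the constant in the exponent. In the Euclidean norm they leave a gap between $\exp(\epsilon^{-\mu})$, for any $\mu<1/2$, and $\exp(\mathcal O(1/\epsilon))$. We do not know whether the Poisson failure occurs for typical data and starting points. Finally, the lower bounds concern the iterations \eqref{eq.method} and \eqref{eq.proj}, and do not apply to methods that use other directions, such as alternating updates of the matrix factors.

\end{document}
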